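# The Violation Threshold of Initiator-Free Density Personalized Group Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density personalized group query asks for an induced subgraph in which each member $v$ has between $\ell_v$ and $u_v$ friends. Lower bounds alone are handled by core peeling, but upper bounds make the query NP-hard. We determine, up to constant factors, how far the bounds must be relaxed to restore tractability, for queries with unit edge weights and no mandatory initiator. Suppose that the lower bounds may be divided by $\alpha$ and the upper bounds multiplied by $\beta$. On graphs of maximum degree $\Delta$, the threshold is
$$\alpha\log(\alpha\beta)=\Theta(\log\Delta).$$
Above it, a deterministic polynomial-time algorithm finds a group for every feasible query. Below it, finding any nonempty group is NP-hard, for every sufficiently large fixed $\Delta$. Assuming Gap-ETH, the threshold on general $n$-vertex graphs is $\Theta(\log n)$. Our reduction also determines the approximability of the largest degree of a regular subgraph: the best ratio is $\Theta(\log\Delta)$ unless $\mathrm P=\mathrm{NP}$, and $\Theta(\log n)$ under Gap-ETH.

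## 1 INTRODUCTION

Queries based on cores [16, 18] are widely used in social network analysis because they are easy to answer: one repeatedly removes a user who has too few friends. Shen, Ko, Lee, Lee, and Yang [17] pointed out that a user may also have too many friends in a group, and that the right number differs between users. Their Density-Customized Social Group Query (DCSGQ) gives every user a personal interval of acceptable degrees. Two gaps remain in our understanding of this query.

i) *No guarantee on general networks.* The algorithm in [17] with a performance bound relaxes the upper bounds slightly, but its running time is exponential in the treewidth. The two scalable algorithms have no bound on how far they violate the intervals.

ii) *No lower bound on the violation.* The hardness theorem in [17] treats the intervals as exact. It leaves open whether, say, halving all lower bounds and doubling all upper bounds makes the query as easy as a core query.

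We close both gaps for the no-initiator variant introduced in [17], with unit edge weights. The initiator has to be excluded, since it forces an almost linear violation (Proposition 1). Our contributions are as follows.

- We give a polynomial-time algorithm for all personalized bounds whenever $\alpha\log(\alpha\beta)\ge C\log\Delta$. It also approximates the total vertex weight, within a factor that depends on the sparsity of the graph and the spread of the weights.
- We prove matching NP-hardness when $\alpha\log(\alpha\beta)\le c\log\Delta$ and $\Delta$ is large. Thus, unless $\mathrm P=\mathrm{NP}$, respecting the upper bounds costs a factor $\Theta(\log\Delta/\log\log\Delta)$ in the lower bounds. Losing only a fixed factor $\alpha$ in the lower bounds costs a factor $\Delta^{\Theta(1/\alpha)}$ in the upper bounds.
- We prove that the largest degree of a regular subgraph is NP-hard to approximate within $c\log\Delta$, which is tight. The best previous hardness factor known to us is $3/2$, from the NP-completeness of Cubic Subgraph [10].

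Section 2 states the results and Section 3 discusses earlier work. Sections 4 and 5 present the algorithms, Section 6 proves the hardness results, and Section 7 concludes.

## 2 PROBLEM FORMULATION AND ANALYSIS

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree at most $\Delta\ge2$. Each vertex has a weight $w(v)>0$ and integer bounds $1\le\ell_v\le u_v$. (A vertex with $\ell_v=0$ would form a valid group by itself.) A distance constraint can be imposed by restricting $G$ beforehand. We write $\deg_S(v)$ for the number of neighbors of $v$ in $S$, and $e(S)$ for the number of edges inside $S$. Logarithms are binary.

**Definition 1 (Relaxed group).** For $\alpha,\beta\ge1$, a nonempty set $S\subseteq V$ is an *$(\alpha,\beta)$-group* if $\ell_v/\alpha\le\deg_S(v)\le\beta u_v$ for all $v\in S$. A $(1,1)$-group is *feasible*, and $\mathrm{OPT}$ is the largest weight of a feasible group.

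**Problem: Relaxed initiator-free DCSGQ.**
**Given:** an instance that has a feasible group, and rationals $\alpha,\beta\ge1$.
**Find:** an $(\alpha,\beta)$-group, of weight as large as possible.

**Definition 2 (Volume and cores).** Let $\operatorname{vol}(S)=\sum_{v\in S}\ell_v$. Let $\operatorname{core}_\lambda(W)$ be the largest $S\subseteq W$ with $\deg_S(v)\ge\lambda\ell_v$ for all $v\in S$. The *relative core number* $\rho$ is the largest $\lambda$ with $\operatorname{core}_\lambda(V)\neq\emptyset$. The *weight spread* $R$ is the ratio of the largest to the smallest value of $w(v)/\ell_v$.

Cores and $\rho$ are computed by peeling. Peeling $v$ removes fewer than $\lambda\ell_v$ edges, so
$$e(\operatorname{core}_\lambda(W))\ge e(W)-\lambda\operatorname{vol}(W).\tag{1}$$
In particular, $e(S)\le\rho\operatorname{vol}(S)$ for all $S$. In a feasible instance, $\rho$ is at least 1 and at most the degeneracy of $G$ divided by $\min_v\ell_v$. With unit vertex weights and a common lower bound, $R=1$.

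**Theorem 1 (Algorithm).** *There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. If a feasible group exists and $\alpha\log(\alpha\beta)\ge C\log\Delta$, the algorithm returns an $(\alpha,\beta)$-group of weight $\Omega\big(\mathrm{OPT}/(R\rho^4\log^2\Delta)\big)$.*

**Theorem 2 (Matching hardness).** *There is a constant $c>0$ such that, for every sufficiently large fixed $\Delta$, there is an integer $r$ for which the following cases are NP-hard to distinguish. The input is a bipartite graph of maximum degree at most $\Delta$, with $\ell_v=u_v=r$ for all $v$.*

- *A feasible group exists.*
- *No $(\alpha,\beta)$-group exists for any $\alpha,\beta\ge1$ with $\alpha\log(\alpha\beta)\le c\log\Delta$.*

Gap-ETH [8, 13] asserts that, for some $\varepsilon_0,c_0>0$, no algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

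**Theorem 3 (General graphs).** *Assume Gap-ETH, and let $\alpha(n),\beta(n)\ge1$ satisfy $\alpha\log(\alpha\beta)=o(\log n)$. No polynomial-time algorithm finds an $(\alpha,\beta)$-group in every feasible instance, even if all vertices have the same interval.*

Let $\operatorname{reg}(G)$ be the largest $r$ such that $G$ has a nonempty, not necessarily induced, $r$-regular subgraph.

**Corollary 1.** *The value $\operatorname{reg}(G)$ can be approximated within $O(\log\Delta)$ in polynomial time. For every sufficiently large fixed $\Delta$, approximating it within $c\log\Delta$ is NP-hard. Under Gap-ETH, it has no polynomial-time $o(\log n)$-approximation.*

The next observation explains the scope of Theorem 1.

**Proposition 1.** *For every $\varepsilon>0$, the following tasks are NP-hard: (a) finding an $(\alpha,\beta)$-group that contains a given initiator, when some feasible group contains it and $\alpha\beta\le n^{1-\varepsilon}$; (b) finding an $(\alpha,\beta)$-group of weight at least $\mathrm{OPT}/g$, when $R=1$ and $g\beta\le n^{1-\varepsilon}$.*

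*Proof.* Let $H$ be an $N$-vertex graph with independence number $s$. Approximating $s$ within $N^{1-\varepsilon/2}$ is NP-hard [19].

For (a), give every vertex of $H$ the interval $[1,1]$, and add a universal initiator with interval $[s,s]$, trying all possible values of $s$. A relaxed group contains at least $s/\alpha$ vertices of $H$ that induce maximum degree at most $\beta-1$. This yields an independent set of size at least $s/(\alpha\beta)$.

For (b), attach a leaf to each vertex, and use unit weights and intervals $[1,1]$. Then $\mathrm{OPT}\ge2s$. At least half of any relaxed group lies in $H$, which yields an independent set of size at least $s/(2g\beta)$. □

Since $\rho\le n$, part (b) shows that the polynomial dependence on $\rho$ in Theorem 1 is necessary unless $\mathrm P=\mathrm{NP}$.

## 3 RELATED WORK

**Degree-constrained groups.** Core-based community search [16, 18] relies on the monotonicity of lower bounds, which DCSGQ [17] gives up. Hardness of approximation is known for maximum regular induced subgraphs [5], for other degree-constrained subgraph problems [1], and for matchings with lower and upper quotas [4]. These results concern the size or weight of a solution. Theorems 2 and 3 concern the degrees themselves and rule out groups of every size.

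**Regular subgraphs.** Pyber [14] showed that logarithmic average degree forces regular subgraphs. Pyber, Rödl, and Szemerédi [15] built layered random graphs of unbounded average degree with no cubic subgraph. Tight extremal bounds are due to Janzer and Sudakov [12] and to Chakraborti, Janzer, Methuku, and Montgomery [6]. The algorithmic half of Corollary 1 follows from their work.

Hunter, Milojević, Morawski, and Sudakov [11, Section 3] give a dichotomy between nearly regular induced subgraphs and very unbalanced bipartite subgraphs. Section 4 adapts such a dichotomy and Pyber's nested-set descent to personalized bounds. The sampling in Lemma 1 is standard and close to [11, Lemma 3.3].

**Products of games.** Dinur and Steurer [9] analyze parallel repetition through a multiplicative operator norm on nonnegative functions. Section 6.1 follows their method, with an operator in the opposite direction and a large exponent in place of 2.

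**Summary.** The main new ingredient is the reduction in Section 6.2. It uses hashing to build a graph that behaves like the layered construction of [15] when a formula is unsatisfiable, yet contains a regular subgraph of full degree when the formula is satisfiable.

## 4 ALGORITHM WITH HUB REMOVAL (`FindSeed`)

An *$(\alpha,\beta)$-seed* is a nonempty set $S$ with $\ell_v/\alpha\le\deg_S(v)\le\beta\ell_v$ for all $v\in S$. Every such seed is an $(\alpha,\beta)$-group. In this section we find a seed inside any nonempty $1/8$-core.

For a fractional selection $x\in[0,1]^V$, let
$$\operatorname{vol}(x)=\sum_v x_v\ell_v,\qquad e(x)=\sum_{vv'\in E}x_vx_{v'},\qquad d_x(v)=\sum_{v'\in N(v)}x_{v'}.$$
The *$x$-mass* of a set $H$ is $\sum_{v\in H}x_v\ell_v$. Since $\sum_vx_vd_x(v)=2e(x)$,
$$\text{the set }\{v:d_x(v)>T\ell_v\}\text{ has $x$-mass at most }2e(x)/T.\tag{2}$$

**Lemma 1 (Rounding).** *Let $T\ge1$ and $c_v\ge1$ for all $v$. Suppose that $d_x(v)\le Tc_v$ whenever $x_v>0$, and that $e(x)\ge32T\operatorname{vol}(x)/\alpha>0$. Then one can find in polynomial time a set $S$ with $e(S)\ge e(x)/(256T^2)$ and $\ell_v/\alpha\le\deg_S(v)\le c_v$ for all $v\in S$.*

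*Proof.* Let $p=1/(8T)$, and select each $v$ independently with probability $px_v$. Let $\xi$ be the indicator vector of the selection, and let $n_{vv'}$ count the selected neighbors of $v$ other than $v'$. Define
$$\Phi=\sum_{vv'\in E}\xi_v\xi_{v'}\Big(1-\frac{2n_{vv'}}{c_v}-\frac{2n_{v'v}}{c_{v'}}\Big)-\frac{\operatorname{vol}(\xi)}{\alpha}.$$
Let $W$ consist of the selected vertices $v$ with at most $c_v$ selected neighbors. If $v$ and its neighbor $v'$ are selected and $v\notin W$, then $n_{vv'}\ge\lfloor c_v\rfloor\ge c_v/2$. Hence $\Phi\le e(W)-\operatorname{vol}(W)/\alpha$. By independence,
$$\mathbb E\Phi\ge p^2(1-4pT)e(x)-p\operatorname{vol}(x)/\alpha\ge p^2e(x)/4.$$
Since $\Phi$ is a cubic polynomial in $\xi$, conditional expectations find an outcome with at least this value. By (1), $S=\operatorname{core}_{1/\alpha}(W)$ is as required. □

Write $K=\alpha\beta$. The next lemma either finds a seed or shows that a small set of hubs meets all but a few edges.

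**Lemma 2 (Hub removal).** *Suppose that $\operatorname{vol}(x)>0$ and $e(x)\le2\operatorname{vol}(x)$. In polynomial time one can find either an $(\alpha,\beta)$-seed, or a set $H$ of $x$-mass at most $68K^{-1/2}\operatorname{vol}(x)$ such that the vector $z$ obtained by zeroing $x$ on $H$ has $e(z)\le32\operatorname{vol}(x)/\alpha$.*

*Proof.* By (2), $H_1=\{v:d_x(v)>\sqrt K\ell_v\}$ has $x$-mass at most $4K^{-1/2}\operatorname{vol}(x)$. Let $y$ be $x$ zeroed on $H_1$. Put $c_v=\beta\ell_v$ and $T=\max(1,\sqrt K/\beta)\le\sqrt K$. If $e(y)\ge32T\operatorname{vol}(x)/\alpha$, Lemma 1 gives a seed.

Otherwise, by (2), $H_2=\{v\notin H_1:d_y(v)>\beta\ell_v\}$ has $x$-mass at most $64T\operatorname{vol}(x)/K\le64K^{-1/2}\operatorname{vol}(x)$. Take $H=H_1\cup H_2$. If $e(z)>32\operatorname{vol}(x)/\alpha$, then Lemma 1, applied to $z$ with $T=1$, gives a seed. □

`FindSeed` maintains a set $P_i$ of users and a set $Q_i$ that supplies their friends. Each unsuccessful round concentrates the supply on far fewer vertices.

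**Algorithm 1** `FindSeed`$(W,\alpha,\beta)$

1. Set $S_0=\operatorname{core}_{1/8}(W)$. While $\operatorname{core}_{1/8}(S_0\setminus\{v\})$ is nonempty for some $v\in S_0$, replace $S_0$ by this core.
2. Set $P_0=Q_0=S_0$. For $i=0,1,\dots$, perform Steps 3–5.
3. Let $p=\operatorname{vol}(Q_i)/\operatorname{vol}(P_i)$. Let $x$ equal 1 on $Q_i$, $p$ on $P_i\setminus Q_i$, and 0 elsewhere.
4. Apply Lemma 2 to $x$. If it finds a seed, return the seed.
5. Set $Q_{i+1}=Q_i\cap H$ and $P_{i+1}=\{v\in P_i\setminus H:d_z(v)\le512\ell_v/\alpha\}$.

**Lemma 3.** *Let $C_0=2^{33}$. If $\alpha\ge C_0$, $\alpha\log K\ge C_0\log\Delta$, and $\operatorname{core}_{1/8}(W)\ne\emptyset$, then `FindSeed` returns an $(\alpha,\beta)$-seed inside $W$ in polynomial time.*

*Proof.* After Step 1, deleting one vertex from any $S\subseteq S_0$ leaves a set whose $1/8$-core is empty. By (1), $e(S)\le\operatorname{vol}(S)/8+|S|\le2\operatorname{vol}(S)$. Averaging over independent selections gives $e(x)\le2\operatorname{vol}(x)$ for every $x$ supported in $S_0$.

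Let $I=\lfloor4\log(16\Delta)/\log K\rfloor+1$. Then $I\le21\alpha/C_0$, so $512I/\alpha\le1/16$. We show that for $i\le I$, as long as no seed has been found, $P_i$ is nonempty and
$$\operatorname{vol}(P_i)\ge K^{i/4}\operatorname{vol}(Q_i),\qquad \deg_{Q_i}(v)\ge\Big(\frac18-\frac{512i}{\alpha}\Big)\ell_v\quad(v\in P_i).\tag{3}$$

This holds for $i=0$. Assume it for some $i<I$, and put $s=\operatorname{vol}(Q_i)>0$. Then $p\le1$ and $\operatorname{vol}(x)\le2s$. Since $K^{1/4}\ge272$, the $x$-mass of $H$ is at most
$$136K^{-1/2}s\le K^{-1/4}s/2\le s/4.$$
By (2), the vertices outside $H$ with $d_z(v)>512\ell_v/\alpha$ have $x$-mass at most $s/4$. As $x\ge p$ on $P_i$ and $p\operatorname{vol}(P_i)=s$, we obtain
$$\operatorname{vol}(P_{i+1})\ge\operatorname{vol}(P_i)/2,\qquad\operatorname{vol}(Q_{i+1})\le K^{-1/4}\operatorname{vol}(Q_i)/2.$$
Moreover, $\deg_{Q_i\setminus H}(v)\le d_z(v)$. This proves (3) for $i+1$.

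If $I$ rounds fail, (3) gives $0<\operatorname{vol}(P_I)/16\le\Delta|Q_I|\le\Delta\operatorname{vol}(Q_I)$. This contradicts the first inequality in (3), because $K^{I/4}>16\Delta$. Hence the algorithm succeeds within $I=O(\log\Delta)$ rounds. □

## 5 ALGORITHM WITH A WEIGHT GUARANTEE (`GrowGroup`)

A seed may be tiny. `GrowGroup` therefore packs disjoint seeds. It then either merges them or uses their vertices as hubs for the remaining users.

*Proof of Theorem 1.* If $\beta\ge\Delta$, return $\operatorname{core}_1(V)$, which contains every feasible group. Otherwise the hypothesis implies $\alpha(1+\log\alpha)\ge C$, so $\alpha\ge512C_0$ when $C$ is large. We may decrease $\alpha$ to $\min(\alpha,\lceil C\log\Delta\rceil)$ without affecting the hypothesis. For large $C$, the pair $(\alpha/512,\beta)$ then satisfies the conditions of Lemma 3.

**Packing.** Repeatedly find and remove an $(\alpha/512,\beta)$-seed until the remaining vertices have an empty $1/8$-core. Let $X\neq\emptyset$ be the union of the seeds.

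Next, build a set $Y\subseteq V\setminus X$ and an edge set $F$, both initially empty. Call $h\in X$ *saturated* once it meets $u_h$ edges of $F$. Scan the vertices $v\notin X$. If $v$ has at least $\ell_v/4$ unsaturated neighbors in $X$, add $v$ to $Y$, and add $\lceil\ell_v/4\rceil$ of the corresponding edges to $F$. Thus $\operatorname{vol}(Y)/4\le|F|\le\operatorname{vol}(Y)$.

Let $O$ be an optimal feasible group, and let $O'=O\setminus(X\cup Y)$. We have $\operatorname{vol}(O')\le\sum_{v\in O'}\deg_O(v)$. Three kinds of neighbors contribute to this sum:

- Neighbors outside $X$ contribute at most $2e(O'\cup Y)\le(\operatorname{vol}(O')+\operatorname{vol}(Y))/4$, by (1).
- Neighbors in $X$ that remain unsaturated contribute at most $\operatorname{vol}(O')/4$, by the scanning rule.
- Saturated neighbors contribute at most $|F|\le\operatorname{vol}(Y)$, since $O$ respects their upper bounds.

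It follows that $\operatorname{vol}(O')\le\frac52\operatorname{vol}(Y)$, and so
$$\operatorname{vol}(O)\le\operatorname{vol}(X)+\tfrac72\operatorname{vol}(Y).\tag{4}$$

**Case I: $\operatorname{vol}(X)\ge2^{-15}\rho^{-2}\operatorname{vol}(Y)$.** Keep each seed independently with probability $p=32/(\alpha\rho)$, and let $Z$ be the union of the kept seeds. Let $e_{\rm in}$ count the edges inside kept seeds, and let $e_{\rm out}$ count the edges between different kept seeds. Then $\mathbb Ee_{\rm in}\ge256p\operatorname{vol}(X)/\alpha$ and $\mathbb Ee_{\rm out}\le p^2\rho\operatorname{vol}(X)=32p\operatorname{vol}(X)/\alpha$. Conditional expectations give an outcome with
$$e_{\rm in}-2e_{\rm out}\ge64\operatorname{vol}(Z)/\alpha+128p\operatorname{vol}(X)/\alpha.$$

Simultaneously delete all vertices that have more neighbors in other kept seeds than in their own. This destroys at most $2e_{\rm out}$ of the edges counted by $e_{\rm in}$, and every remaining vertex $v$ has degree at most $2\beta\ell_v$. Apply Lemma 1 to the indicator vector of the remaining set, with $T=2$ and $c_v=\beta\ell_v$. By (4), the resulting group satisfies
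$$e(S)=\Omega\big(\operatorname{vol}(X)/(\alpha^2\rho)\big)=\Omega\big(\operatorname{vol}(O)/(\alpha^2\rho^3)\big).$$

**Case II: $\operatorname{vol}(X)<2^{-15}\rho^{-2}\operatorname{vol}(Y)$.** Here $e(X\cup Y)\le2\rho\operatorname{vol}(Y)$. Put $p=1/(128\rho)$. Let $X'$ consist of the vertices $h\in X$ that meet at least $\deg_X(h)+p\deg_Y(h)$ edges of $F$. The number of edges of $F$ meeting $X\setminus X'$ is at most
$$2e(X)+p\,e(X\cup Y)\le\operatorname{vol}(Y)/16.$$
So at least $3\operatorname{vol}(Y)/16$ edges of $F$ meet $X'$. Each $v\in Y$ meets at most $\ell_v$ edges of $F$. Hence the vertices $v\in Y$ with $\deg_{X'}(v)\ge\ell_v/16$ have volume at least $\operatorname{vol}(Y)/8$.

Among these, discard the vertices with $\deg_{X\cup Y}(v)>64\rho\ell_v$. By (2), this loses volume at most $\operatorname{vol}(Y)/16$. For the rest, $16\deg_{X'}(v)/\ell_v$ lies in $[1,1024\rho]$, which meets at most $11+\log\rho\le11\rho$ dyadic ranges. We can thus find $L\ge1$ and a set $Y'$ of remaining vertices with
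$$\operatorname{vol}(Y')\ge\frac{\operatorname{vol}(Y)}{176\rho},\qquad \frac{L\ell_v}{16}\le\deg_{X'}(v)<\frac{L\ell_v}{8}\quad(v\in Y').$$

Let $x$ equal $p$ on $Y'$, $1/L$ on $X'$, and 0 elsewhere. For $v\in Y'$ we have $d_x(v)\le\ell_v/8+\ell_v/2\le u_v$. For $h\in X'$ we have $d_x(h)\le u_h$, by the definition of $X'$. Also $p\operatorname{vol}(Y')\ge2^{-15}\rho^{-2}\operatorname{vol}(Y)>\operatorname{vol}(X)$, so
$$e(x)\ge p\operatorname{vol}(Y')/16\ge\operatorname{vol}(x)/32.$$
Since $\alpha\ge1024$, Lemma 1 applies with $T=1$ and $c_v=u_v$. By (4), it gives a group with $e(S)=\Omega(\operatorname{vol}(O)/\rho^2)$.

In both cases, $\operatorname{vol}(S)\ge e(S)/\rho=\Omega(\operatorname{vol}(O)/(\alpha^2\rho^4))$. Passing from volume to weight loses a factor of at most $R$, and $\alpha=O(\log\Delta)$. □

## 6 HARDNESS BY LAYERED HASHING

A group may occupy a very small part of the graph. The usual value of a game says nothing about such parts, so we first develop a soundness measure that does.

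### 6.1 Games and Local Soundness

**Definition 3 (Game).** A *game* $\Gamma$ is a simple bipartite graph on question sets $A$ and $B$, in which every $a\in A$ has the same degree $D$. Each question has a finite label set, and each edge $ab$ has a map $\pi_{ab}:\Sigma_a\to\Sigma_b$. The game is *satisfiable* if there are labels $\sigma_a,\tau_b$ with $\pi_{ab}(\sigma_a)=\tau_b$ on every edge.

For a nonnegative function $f$ on the pairs $(b,\tau)$, put
$$(\Gamma f)(a,\sigma)=\frac1D\sum_{b\in N(a)}f(b,\pi_{ab}(\sigma)),\qquad|f_b|=\sum_\tau f(b,\tau).$$
Given an integer $t\ge2$, let $\Lambda(\Gamma)$ be the least number such that, for all $f\ge0$,
$$\sum_{a,\sigma}(\Gamma f)(a,\sigma)^t\le\Lambda(\Gamma)\sum_b|f_b|^t.\tag{5}$$
If $\Gamma$ is satisfiable and all questions in $B$ have degree $q$, then $\Lambda(\Gamma)\ge q/D$. We construct games with a much smaller value in the unsatisfiable case.

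**Fact 1 (PCP theorem on expanders [2, 3, 7]).** *There are an alphabet $\Sigma$, an integer $d\ge2$, and $\varepsilon,\gamma\in(0,1)$ with the following property. A 3-CNF formula can be converted in polynomial time into a system of binary constraints over $\Sigma$, indexed by the edges of a loopless $d$-regular multigraph on $m$ variables, such that:*

- *$\mathbb E_{bb'}(h(b)-h(b'))^2\ge\gamma\operatorname{Var}(h)$ for every real function $h$ on the variables, where $bb'$ is a uniform edge;*
- *a satisfiable formula gives a satisfiable system;*
- *for an unsatisfiable formula, every assignment violates at least an $\varepsilon$ fraction of the constraints.*

*For the gap formulas in Gap-ETH, the same holds with $m=O(N)$.*

Regularity and expansion come from the linear-size preprocessing lemma of [7]. To remove loops, take the bipartite double cover and join the two copies of each variable by an equality constraint. This changes only the constants.

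Define $\Gamma_0$ as follows. The set $A$ consists of the constraints, labeled by their satisfying pairs. The set $B$ consists of the variables, labeled by $\Sigma$. Each constraint is adjacent to its two variables, and the maps are the coordinate projections.

**Lemma 4.** *There are constants $t\ge2$ and $\eta\in(1/2,1)$ such that $\Lambda(\Gamma_0)\le\eta d/2$ in the unsatisfiable case.*

*Proof.* Let $g(b)=|f_b|$, normalized so that $\mathbb E_bg(b)^t=1$. There are $md/2$ constraints, so it suffices to show that their average contribution to the left side of (5) is at most $\eta$. That side is convex in $f$. For fixed $g$, we may therefore assume that each $f(b,\cdot)$ is supported on one label $\tau_b$.

Consider a constraint $bb'$. The label $(\tau_b,\tau_{b'})$ contributes $((g(b)+g(b'))/2)^t$ if it satisfies the constraint. All other labels together contribute at most $|\Sigma|2^{-t}(g(b)^t+g(b')^t)$, whose average is $2|\Sigma|2^{-t}$.

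Put $h=g^{t/2}$, $s^2=\operatorname{Var}(h)$, and $\psi(bb')=(h(b)+h(b'))/2$. By convexity, the first contribution is at most $\psi(bb')^2$. Let $\mathbf 1_{\rm sat}$ indicate the constraints satisfied by $(\tau_b)$, and use the $L^2$ norm over a uniform edge. Since $\mathbb Eh\le1$ and $\|\psi-\mathbb Eh\|\le s$,
$$\|\mathbf 1_{\rm sat}\psi\|\le\sqrt{1-\varepsilon}+s.$$
By expansion, also
$$\|\psi\|^2=1-\tfrac14\mathbb E_{bb'}(h(b)-h(b'))^2\le1-\gamma s^2/4.$$
Use the first bound when $s\le\varepsilon/4$ and the second otherwise. In both cases $\|\mathbf 1_{\rm sat}\psi\|^2\le1-\gamma\varepsilon^2/64$. Choose $t$ with $2|\Sigma|2^{-t}\le\gamma\varepsilon^2/128$, and set $\eta=1-\gamma\varepsilon^2/128$. □

The product $\Gamma\otimes\Gamma'$ has pairs of questions and pairs of labels, with adjacency and maps defined coordinatewise. Products of satisfiable games are satisfiable.

**Lemma 5.** $\Lambda(\Gamma\otimes\Gamma')\le\Lambda(\Gamma)\Lambda(\Gamma')$.

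*Proof.* Given $f\ge0$, put $f^b(b',\tau')=\sum_\tau f(b,\tau,b',\tau')$. For each fixed $(a',\sigma')$, apply (5) for $\Gamma$ to the function $(b,\tau)\mapsto(\Gamma'f(b,\tau,\cdot,\cdot))(a',\sigma')$. Summing over $(a',\sigma')$ and then applying (5) for $\Gamma'$ gives
$$\sum((\Gamma\otimes\Gamma')f)^t\le\Lambda(\Gamma)\sum_b\sum_{a',\sigma'}(\Gamma'f^b)(a',\sigma')^t\le\Lambda(\Gamma)\Lambda(\Gamma')\sum_{b,b'}|f_{(b,b')}|^t.\qquad\square$$

### 6.2 Design of the Reduction

Let $\Gamma$ be a game in which every $b\in B$ has degree at most $q$, and let $J\ge1$ be an integer. Take the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge\max(2^J,\max_b|\Sigma_b|)$, and regard each $\Sigma_b$ as a subset of $\mathbb F$. For $j\in[J]$ and $z\in\mathbb F$, let $h_{j,z}(\tau)$ be the first $j$ bits of $z\tau$ in a fixed basis. For $\tau\ne\tau'$, the element $z(\tau-\tau')$ is uniform when $z$ is uniform. Hence
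$$\Pr_z[h_{j,z}(\tau)=h_{j,z}(\tau')]=2^{-j}.\tag{6}$$

Put $M=DJ|\mathbb F|$ and $r=qM$. The bipartite graph $G(\Gamma,J)$ consists of:

- *guests* $(a,\sigma,i)$, for $a\in A$, $\sigma\in\Sigma_a$, and $i\in[M]$;
- *hosts* $(b,j,z,i',y)$, for $b\in B$, $j\in[J]$, $z\in\mathbb F$, $i'\in[q]$, and $y\in\{0,1\}^j$;
- an edge between such a guest and host whenever $b\in N(a)$ and $y=h_{j,z}(\pi_{ab}(\sigma))$.

Every guest has degree exactly $r$. We call $j$ the *layer* of a host.

The idea is that if the selected guests agree on one label for $b$, they choose the same hosts, and the load of a host is the same in every layer. If they spread over many labels, the load roughly halves from each layer to the next. Then only a few layers have loads within a given interval.

**Observation 1 (Completeness).** Suppose that $(\sigma_a),(\tau_b)$ satisfy $\Gamma$. Select all guests $(a,\sigma_a,i)$ and all hosts $(b,j,z,i',h_{j,z}(\tau_b))$. In the induced subgraph, every guest has degree $r$, and every host with question $b$ has degree $M\deg_\Gamma(b)$.

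### 6.3 Analysis of the Layers

**Lemma 6 (Soundness).** *Suppose that $\Lambda(\Gamma)\le4^{-tJ}q/D$. Let $F$ be any subgraph of $G(\Gamma,J)$ with minimum degree $\delta\ge1$ and maximum degree at most $K\delta$. Then*
$$\delta\le(7+\log K)\,r/J.$$

*Proof.* We may assume $\delta\ge r/J$. Let $U$ be the set of guests of $F$. Let $N_b$ count the members $(a,\sigma,i)$ of $U$ with $b\in N(a)$, and let $N_{b,\tau}$ count those among them with $\pi_{ab}(\sigma)=\tau$. Thus $\sum_bN_b=D|U|$. Call $(b,\tau)$ *popular* if
$$N_{b,\tau}\ge\max(\delta/2,\;2^{-J}N_b).$$
An edge from $(a,\sigma,i)$ to a host with question $b$ is popular if $(b,\pi_{ab}(\sigma))$ is popular.

**Popular edges.** Let $f$ indicate the popular pairs, and let $\varphi$ be the average of $(\Gamma f)(a,\sigma)$ over $U$. Then $F$ has at most $\varphi r|U|$ popular edges. The numbers $N_{b,\tau}$ of the popular pairs sum to $\varphi D|U|$. By the definition of popularity,
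$$|f_b|\le2^J,\qquad\sum_b|f_b|\le2\varphi D|U|/\delta.$$
Each pair $(a,\sigma)$ occurs at most $M$ times in $U$. Jensen's inequality and (5) give
$$|U|\varphi^t\le M\cdot4^{-tJ}\frac qD\cdot2^{J(t-1)}\cdot\frac{2\varphi D|U|}{\delta}\le2J\,2^{-J(t+1)}\varphi|U|.$$
Since $2J\le4^J$, we get $\varphi\le2^{-J}\le1/J$. So $F$ has at most $r|U|/J$ popular edges.

**Unpopular edges.** Fix $b$ with $N_b>0$, a layer $j$, and an index $i'$. Put $\lambda_j=2^j\delta/N_b$. For a uniform $z$, count the unpopular edges of $F$ at the $2^j$ hosts $(b,j,z,i',\cdot)$. We claim that the expected count is at most
$$N_b\min(1,\;K\lambda_j,\;2/\lambda_j).\tag{7}$$
The first bound holds because each of the $N_b$ relevant guests has exactly one neighbor among these hosts. The second holds because each host has degree at most $K\delta$ in $F$.

For the third bound, take a relevant guest whose pair $(b,\tau)$ is unpopular. Its edge can lie in $F$ only if its host has at least $\delta$ neighbors in $U$. That host has $N_{b,\tau}+\xi$ neighbors in $U$, where $\xi$ counts the guests with other projected labels. By (6), $\mathbb E\xi\le2^{-j}N_b$. There are two possibilities.

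- If $N_{b,\tau}<\delta/2$, the edge requires $\xi>\delta/2$.
- If $N_{b,\tau}<2^{-J}N_b$, then $\mathbb E(N_{b,\tau}+\xi)\le2\cdot2^{-j}N_b$.

In either case, Markov's inequality bounds the probability that the edge lies in $F$ by $2/\lambda_j$. This proves (7).

Now sum the minimum in (7) over $j$. The values $\lambda_j$ double at each step. The layers with $\lambda_j\le1/K$ contribute at most 2, and so do the layers with $\lambda_j\ge2$. At most $2+\log K$ layers remain. Summing also over $b$, $z$, and $i'$, the number of unpopular edges is at most
$$q|\mathbb F|\cdot D|U|\cdot(6+\log K)=(6+\log K)\,r|U|/J.$$
Since $F$ has at least $\delta|U|$ edges, the lemma follows. □

### 6.4 Graphs of Bounded Degree

Fix an integer $k_0$ with $\eta^{k_0/2}\le4^{-t}$.

*Proof of Theorem 2.* Let $k=k_0J$, and let $\Gamma$ be the $k$-fold product of $\Gamma_0$. Then $D=2^k$, and all questions in $B$ have degree $q=d^k$. All label sets have size $2^{O(J)}$. So $G(\Gamma,J)$ has maximum degree at most $r\max(1,\max_a|\Sigma_a|)\le2^{C_1J}$, for a constant $C_1$. Choose $J=\lfloor(\log\Delta)/C_1\rfloor$. For fixed $\Delta$, the construction takes polynomial time, and $r$ depends only on $\Delta$.

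If the formula is satisfiable, Observation 1 gives an induced $r$-regular subgraph. Otherwise, Lemmas 4 and 5 give $\Lambda(\Gamma)\le\eta^kq/D\le4^{-tJ}q/D$. An $(\alpha,\beta)$-group has minimum degree $\delta\ge r/\alpha$ and maximum degree at most $\alpha\beta\delta$. Lemma 6 then yields
$$J\le\alpha\,(7+\log(\alpha\beta)).$$
If $\alpha\log(\alpha\beta)\le c\log\Delta$, then $\alpha\le\max(2,c\log\Delta)$, so the right side is at most $14+8c\log\Delta$. This is less than $J$ for $c=1/(16C_1)$ and large $\Delta$. □

### 6.5 General Graphs

In the product construction, $\log n$ has order $J\log m$. To obtain $\log n=O(J)$, we use unordered questions.

*Proof of Theorem 3.* Apply Fact 1 to a gap formula. Let $\zeta>0$ be a small constant with $1-4\zeta\ge\sqrt\eta$, and put $J=\lfloor\zeta m/k_0\rfloor$ and $k=k_0J$.

**Unordered questions.** Define a game $\Gamma_1$ as follows. The set $A$ consists of the $k$-edge matchings of the constraint graph, labeled by one satisfying pair per edge. The set $B$ consists of the $k$-sets of variables, labeled by assignments. A matching is adjacent to the $D=2^k$ sets that contain one endpoint of each of its edges. The maps are restrictions.

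Extend a function $f$ for $\Gamma_1$ symmetrically to ordered tuples, with value zero on tuples that repeat a variable. This multiplies $\sum_b|f_b|^t$ by exactly $k!$, and the left side of (5) by at least $k!$. Therefore $\Lambda(\Gamma_1)\le\Lambda(\Gamma_0)^k$.

There are at least $(md/2-2kd)^k/k!$ matchings and at most $m^k/k!$ sets. So the average degree $\bar q$ of $B$ satisfies
$$\bar q\ge d^k(1-4\zeta)^k\ge(d\sqrt\eta)^k\ge1.$$
In the unsatisfiable case, it follows that $\Lambda(\Gamma_1)\le\eta^{k/2}\bar q/D$.

**Balancing degrees.** Let $q_b$ be the least power of two that is at least $\max(\deg b,\bar q)$, and let $q=\max_bq_b\le2d^k$. Form $\Gamma_2$ with questions $(a,i)$ for $i\in\mathbb Z_q$, and $(b,s)$ for $s\in\mathbb Z_{q_b}$. For each edge $ab$ and each $i$, join $(a,i)$ to $(b,i\bmod q_b)$, keeping the labels and maps.

The degree of $(b,s)$ is $q\deg(b)/q_b\le q$. The average of these degrees is at least $q/4$, because $\sum_bq_b\le4\sum_b\deg b$. Now apply (5) for $\Gamma_1$ separately for each $i$. Each $(b,s)$ is used $q/q_b\le q/\bar q$ times. Thus, in the unsatisfiable case,
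$$\Lambda(\Gamma_2)\le\eta^{k/2}q/D\le4^{-tJ}q/D.$$

**The instance.** Take $G(\Gamma_2,J)$ with all intervals equal to $[\lceil r/6\rceil,r]$. If the formula is satisfiable, so is $\Gamma_2$. The subgraph in Observation 1 then has maximum degree $r$, guest degrees $r$, and average host degree at least $r/4$. It has at least $r/5$ edges per vertex, so peeling vertices of degree less than $r/6$ leaves a feasible group. In the unsatisfiable case, Lemma 6 shows that an $(\alpha,\beta)$-group requires
$$J\le6\alpha\,(7+\log(6\alpha\beta)).\tag{8}$$

The graph has $2^J\le n\le(C_2m/k)^k$ vertices for a constant $C_2$, and it is constructed in time polynomial in this upper bound. Hence $\log n=O(\zeta\log(1/\zeta)\,m)$, and $\log n=O(J)$ for fixed $\zeta$. If $\alpha\log(\alpha\beta)=o(\log n)$, then (8) fails for large $m$.

Suppose that a polynomial-time algorithm as in the theorem exists. Run it within its time bound, and test whether its output violates the inequality of Lemma 6. This distinguishes the two cases. For sufficiently small $\zeta$, the total time is $O(2^{c_0N})$, contradicting Gap-ETH. □

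### 6.6 Regular Subgraphs

We use two results of [6].

- A bipartite graph of maximum degree at most $\Delta$, in which all vertices of a larger side have degree $s\ge2$, has an $r'$-regular subgraph for every $r'\le c's/\log\Delta$. Here $c'>0$ is absolute. This is a special case of [6, Lemma 3.3].
- A graph of average degree $\bar d$ and maximum degree at most $\lambda\bar d$ has an $r'$-regular subgraph for every $r'\le c(\lambda)\bar d$, where $c(\lambda)>0$ [6, Theorem 1.13].

*Proof of Corollary 1.* Let $d^*$ be the degeneracy of $G$, so that $\operatorname{reg}(G)\le d^*$. For $d^*\le2$ we have equality. Otherwise, a maximum cut of the $d^*$-core gives a bipartite subgraph of minimum degree at least $s=\lceil d^*/2\rceil\ge2$. Keep exactly $s$ edges at each vertex of its larger side. The first result, together with $\operatorname{reg}(G)\ge1$, gives $\operatorname{reg}(G)=\Omega(d^*/\log\Delta)$. So $d^*$ approximates $\operatorname{reg}(G)$ within $O(\log\Delta)$.

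In both reductions, Lemma 6 with $K=1$ gives $\operatorname{reg}(G)\le7r/J$ in the unsatisfiable case. In the satisfiable case, $\operatorname{reg}(G)=r$ in Section 6.4, and the second result gives $\operatorname{reg}(G)=\Omega(r)$ in Section 6.5. The gaps are $J/7>c\log\Delta$ and $\Omega(J)$, respectively. The latter is $\Omega(\log n)$ for each fixed $\zeta$, so the running-time argument of Section 6.5 applies. □

## 7 CONCLUSION

For initiator-free density personalized queries with unit edge weights, we located the boundary of tractability at $\alpha\log(\alpha\beta)=\Theta(\log\Delta)$, assuming $\mathrm P\ne\mathrm{NP}$. Personalization does not change the order of this threshold: the algorithm handles arbitrary personal intervals, while hardness already holds for one common interval. The same reduction settles the approximability of the largest degree of a regular subgraph up to a constant factor.

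Our constants are large, and we make no claim about practical performance. It remains open whether Theorem 3 follows from $\mathrm P\ne\mathrm{NP}$ alone, and what the best exponent of $\rho$ in Theorem 1 is.
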